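\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\HH}{\mathbb H}
\newcommand{\SF}{\mathbb S}
\newcommand{\e}{\varepsilon}
\newcommand{\cov}{\operatorname{covar}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dto}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\eop}{\hfill$\Box$\par\bigskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{A short proof of the bootstrap limit theorem\\ for the isotonic test of a monotone hazard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Groeneboom and Jongbloed test whether a hazard rate increases on an interval by integrating the difference between the empirical distribution function and an isotonic estimate. We give a short, self-contained proof of their theorem that the smoothed bootstrap version of this statistic is almost surely asymptotically normal. The empirical cumulative hazard and a process with independent increments are read off from one Poisson process, and one elementary inequality for chords localizes both convex minorants. No strong approximation, mixing theory or distribution theory for Brownian motion with parabolic drift is needed. The limit theorem for the original statistic is obtained at the same time, without a continuity assumption on the hazard.
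\end{abstract}

\section{Introduction}
\label{sec:intro}
A component wears out if its hazard rate increases with age, or equivalently, if its cumulative hazard is convex. Evidence against wear on a given age interval can therefore be measured by how far the empirical cumulative hazard rises above its greatest convex minorant. {\sc Groeneboom and Jongbloed (2011a)} base a test statistic $T_n$ on this idea and calibrate it by resampling from a smoothed isotonic estimate of the hazard. Their main theoretical result, Theorem 2.3 of that paper, says that for a strictly increasing hazard the centered bootstrap statistic almost surely has the same normal limit as the centered statistic itself.

Their proof rests on two other papers. The central limit theorem for $T_n$ comes from {\sc Groeneboom and Jongbloed (2013)}. There the empirical process is replaced by a Gaussian process by the Koml\'os--Major--Tusn\'ady approximation, and the interval is cut into blocks. The blocks are analyzed with stationarity and mixing properties derived from {\sc Groeneboom (1989)} and a limit theorem for mixing sequences, and a further argument deals with integration with respect to the empirical measure. Consistency of the hazard estimate comes from {\sc Groeneboom and Jongbloed (2011b)}. Finally, the limit theorem, which is stated for one fixed distribution, has to be used for resampling distributions that change with $n$.

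Closely related limit theorems were proved by {\sc Durot and Tocquet (2003)} for regression and by {\sc Kulikov and Lopuha\"a (2008)} for densities. {\sc Lopuha\"a and Musta (2018)} give a unified treatment, for a fixed model and a nonrandom integrating measure. It starts from a Gaussian strong approximation, localizes by means of tail bounds for the inverse of the isotonic estimator, and then uses strong mixing.

In this paper we prove the bootstrap theorem directly, from basic martingale inequalities, the invariance principle on a bounded interval and Lyapunov's theorem. Three observations shorten the argument. First, if the sample is generated by thinning a Poisson process, replacing the number at risk by its expectation gives a process with independent increments and with \emph{exactly the same compensator}. The error is a martingale, and Doob's inequality takes the place of the strong approximation. Second, a single parabolic envelope for the noise gives the moment bounds, the localization, the decay of covariances and the rate of the hazard estimate. Third, an exact integration by parts removes the empirical integrating measure.

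Several ingredients are borrowed. For the thinning construction see {\sc Lewis and Shedler (1979)} and {\sc Br\'emaud and Massouli\'e (1996)}. Poisson approximation followed by localization is customary for random convex hulls; see {\sc Groeneboom (1988)} and {\sc Calka, Schreiber and Yukich (2013)}. Localizing the minorant, computing the variance from the local limit and finishing with Bernstein's big and small blocks is the plan of the papers discussed above. Treating a bootstrap through a limit theorem in which the distribution depends on $n$ is also standard; {\sc Hall and Van Keilegom (2005)} do so for another test of the same hypothesis.

The theorems are stated in section \ref{sec:setting}. Section \ref{sec:poisson} describes the construction and the three lemmas we need. All proofs are in the appendix.

\section{Setting and limit theorems}
\label{sec:setting}
Let $X_1,X_2,\ldots$ be independent nonnegative random variables with distribution function $F_0$ and density $f_0$. Write $S_0=1-F_0$, $h_0=f_0/S_0$ and $H_0=-\log S_0$. Fix an interval $I=[a_0,a]$ with $0\le a_0<a$ and $F_0(a)<1$. Let $\FF_n$ be the empirical distribution function of the first $n$ observations, and put $\SF_n=1-\FF_n$ and $\HH_n=-\log\SF_n$. Let $\hat H_n$ be the greatest convex minorant (GCM) of $\HH_n$ on $I$, with derivative $\hat h_n$, and let $\hat F_n=1-\exp(-\hat H_n)$. If $\FF_n(a)=1$, any convention with $0\le\hat F_n\le1$ may be used. The test statistic is
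$$
T_n=\int_I\bigl\{\FF_n(x-)-\hat F_n(x)\bigr\}\,d\FF_n(x).
$$
Let $W$ be standard two-sided Brownian motion, and let $\zeta$ be the difference between $t\mapsto W(t)+t^2$ and its GCM on $\R$. With $\rho=2h_0f_0/h_0'$, the limiting constants are
$$
\mu_{F_0}=E\zeta(0)\int_I\rho^{1/3}\,dF_0,\qquad
\sigma_{F_0}^2=2\int_0^\infty\cov(\zeta(0),\zeta(t))\,dt\int_I\rho^{4/3}\,dF_0 .
$$

The bootstrap of {\sc Groeneboom and Jongbloed (2011a)} is defined for $I=[0,a]$. Let $\hat H_n^{[p]}$ be the GCM of the penalized diagram
\begin{equation}
\label{eq:diagram}
(0,0),\qquad\bigl(X_i,\HH_n(X_i-)+2n^{-2/3}\bigr)\ \text{ for }X_i<a,\ i\le n,\qquad(a,\HH_n(a-)),
\end{equation}
and let $\hat h_n^{[p]}$ be its derivative. Extend $\hat h_n^{[p]}$ by its last value to the right of $a$ and by zero to the left of $0$, in accordance with the formula following (2.15) in that paper. (Extension to the left by the first value is covered by the same proof.) With $K(x)=\frac{35}{32}(1-x^2)^31_{[-1,1]}(x)$ and $K_b(x)=K(x/b)/b$, put, for $x\in[0,a]$,
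$$
\tilde h_n(x)=\int K_{b_n}(x-y)\,\hat h_n^{[p]}(y)\,dy,\qquad
\tilde H_n(x)=\int_0^x\tilde h_n(y)\,dy,\qquad \tilde F_n=1-e^{-\tilde H_n}.
$$
Given the data, draw a sample of size $n$ from $\tilde F_n$; the continuation of $\tilde F_n$ beyond $a$ plays no role. Let $\FF_n^*$, $\hat F_n^*$ and $T_n^*$ be computed from this sample, and let $E^*$ denote expectation given the data.

\begin{theorem}[Groeneboom and Jongbloed]
\label{th:boot}
Suppose that on $I=[0,a]$ the hazard $h_0$ has a bounded continuous derivative with $\inf_Ih_0'>0$. Let $b_n\to0$ and $n^{1/3}b_n/\sqrt{\log n}\to\infty$; every vanishing bandwidth $b_n\gtrsim n^{-1/4}$ qualifies. Put
$$
m_n^*=\int_IE^*\bigl\{\FF_n^*(x-)-\hat F_n^*(x)\bigr\}\,d\tilde F_n(x).
$$
Then, almost surely, conditionally on $X_1,\ldots,X_n$,
$$
n^{5/6}\{T_n^*-m_n^*\}\dto N(0,\sigma_{F_0}^2).
$$
The same holds with the conditional mean of $T_n^*$ in place of $m_n^*$.
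\end{theorem}

The centering $m_n^*$ is the one used in the original statement. We derive the theorem from a result for triangular arrays. Let the $n$th sample now come from a nonrandom distribution function $F_n$, with associated functions $f_n$, $S_n$, $h_n$ and $H_n(x)=\int_0^xh_n(y)\,dy$ on $[0,a]$. We impose two conditions.
\begin{itemize}
\item[(C1)] There are $A,\kappa>0$ such that, for $n=0$ and for all large $n$, we have $H_n(a)\le A$, $0\le h_n\le A$ on $I$, and $h_n(y)-h_n(x)\ge4\kappa(y-x)$ for $x\le y$ in $I$.
\item[(C2)] For almost every $x\in I$ we have $H_n(x)\to H_0(x)$, $h_n(x)\to h_0(x)$, and
$$
n^{1/3}\{h_n(x+n^{-1/3}t)-h_n(x)\}\to h_0'(x)\,t\quad\text{for all }t\in\R.
$$
\end{itemize}

\begin{theorem}
\label{th:array}
Under {\rm(C1)} and {\rm(C2)},
$$
n^{2/3}ET_n\to\mu_{F_0}\qquad\text{and}\qquad n^{5/6}\{T_n-ET_n\}\dto N(0,\sigma_{F_0}^2).
$$
Moreover, $ET_n=\int_IE\{\FF_n(x-)-\hat F_n(x)\}\,dF_n(x)+o(n^{-5/6})$.
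\end{theorem}

\begin{remark}
{\rm If $F_n=F_0$, then (C1) implies (C2), since a monotone function is differentiable almost everywhere. So Theorem \ref{th:array} contains the limit theorem quoted as Theorem 2.1 in {\sc Groeneboom and Jongbloed (2011a)}, and it allows $h_0$ to have jumps. Note also that (C1) puts no upper bound on $h_n'$. For this reason we will not need consistency of $\tilde h_n$ or $\tilde h_n'$ at the endpoints.}
\end{remark}

\begin{remark}
{\rm Like the original statement, Theorem \ref{th:boot} concerns centered statistics and strictly increasing hazards. It makes no assertion on the size of $m_n^*-ET_n$ or on the bootstrap for a constant hazard.}
\end{remark}

\section{A Poisson approximation}
\label{sec:poisson}
We write $\|\cdot\|$ for the supremum norm on $I$ and $\|\cdot\|_k$ for the $L_k$-norm of a random variable. The positive constants $c$ and $C$ may change from line to line, but do not depend on $n$, which is taken to be large.

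We call the difference between a function and its GCM its \emph{gap}. The gap does not change if an affine function is added. The GCM at $s$ is the infimum of the heights at $s$ of the chords of the graph over intervals $[p,q]\ni s$, where $p=q$ is allowed. In particular, taking the GCM is a contraction for the supremum norm, which is the familiar argument behind Marshall's lemma.

\begin{lemma}
\label{lem:local}
Let $Y=Q+M$ be a c\`adl\`ag process on a closed, possibly unbounded, interval $J$. Suppose that $Q$ is nonrandom, that $Q(s)-2\kappa s^2$ is convex for some $\kappa>0$, and that for some $B>0$
\begin{equation}
\label{eq:max}
P\Bigl(\sup_{p\le s\le q}|M(s)-M(p)|>\lambda\Bigr)\le2e^{B(q-p)-\lambda},\qquad[p,q]\subset J,\ \lambda\ge0.
\end{equation}
Let $Z$ be the gap of $Y$ on $J$, let $Z_r(s)$ be the gap at $s$ of the restriction of $Y$ to $J\cap[s-r,s+r]$, and put
$$
R(t)=\sup_{s\in J}\bigl\{|M(s)-M(t)|-\kappa(s-t)^2\bigr\}.
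$$
Then, for $s,t\in J$ and $r,\lambda\ge0$, with constants depending only on $\kappa$ and $B$:
\begin{itemize}
\item[\rm(i)] $P(R(t)>\lambda)\le Ce^{-\lambda/2}$ and $0\le Z_r(s)\le Z(s)\le2R(t)+2\kappa(s-t)^2$. In particular, each moment of $Z(s)$ and $Z_r(s)$ is bounded uniformly in $s$ and $r$.
\item[\rm(ii)] $\|Z(s)-Z_r(s)\|_2\le Ce^{-cr^2}$.
\item[\rm(iii)] If $Y$ has independent increments, $|\cov(Z(s),Z(t))|\le Ce^{-c(s-t)^2}$.
\end{itemize}
\end{lemma}

Assume (C1) for the rest of this section. Let $\Pi$ be a Poisson process on $[0,a]\times[0,1]$ with intensity $\nu(dx,dz)=nh_n(x)\,dx\,dz$, and regard $x$ as time. Start with $\SF_n(0)=1$, and lower $\SF_n$ by $1/n$ at each point $(x,z)$ of $\Pi$ for which $z\le\SF_n(x-)$. Then $n\SF_n$ is the Markov process that moves from $k$ to $k-1$ at rate $kh_n(x)$. This is the law of the number of survivors among $n$ independent lifetimes with hazard $h_n$, so we may take $\FF_n=1-\SF_n$ on $[0,a]$.

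Put $\eta=e^{-A}/2$, and consider the two predictable thresholds
$$
u(x)=\max\{\SF_n(x-),\eta\},\qquad v(x)=S_n(x),
$$
which take values in $[\eta,1]$. For $g\in\{u,v\}$ define
$$
\Lambda^g(x)=\int_{[0,x]\times[0,1]}\frac{1\{z\le g(y)\}}{n\,g(y)}\,\Pi(dy,dz).
$$
Integrating out $z$ shows that both processes have compensator $H_n$. The process $\Lambda^v$ has independent increments, because $v$ is nonrandom. The process $\Lambda^u$ is the Nelson--Aalen estimator on the event
$$
\Omega_n=\{\SF_n(a)\ge\eta\}.
$$
Since $S_n(a)\ge2\eta$, Hoeffding's inequality gives $P(\Omega_n^c)\le e^{-2\eta^2n}$. On $J=n^{1/3}I$ put
$$
Y^g(s)=n^{2/3}\Lambda^g(n^{-1/3}s),\qquad Q(s)=n^{2/3}H_n(n^{-1/3}s),\qquad M^g=Y^g-Q,
$$
and let $Z^g$, $Z_r^g$ and $R^g$ be the corresponding quantities of Lemma \ref{lem:local}.

\begin{lemma}
\label{lem:couple}
Both $Y^u$ and $Y^v$ satisfy the conditions of Lemma \ref{lem:local}, with $\kappa$ and $B$ not depending on $n$, and
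\begin{equation}
\label{eq:couple}
\sup_{s\in J}E|Z^u(s)-Z^v(s)|\le Cn^{-1/4}\log n .
\end{equation}
Moreover, there are random variables $\bar R_n\ge1$ with $P(\bar R_n>\lambda)\le Cn^{1/3}e^{-\lambda/2}$ such that on $\Omega_n$, for all $x,y\in I$,
\begin{equation}
\label{eq:unif}
\|\HH_n-\hat H_n\|\le Cn^{-2/3}\bar R_n,\qquad
|(\HH_n-H_n)(y)-(\HH_n-H_n)(x)|\le C\{n^{-2/3}\bar R_n+(y-x)^2\}.
\end{equation}
\end{lemma}

The first bound in (\ref{eq:unif}) is a crude inequality of Kiefer--Wolfowitz type; sharper ones can be found in {\sc Durot and Lopuha\"a (2014)}. The rate in (\ref{eq:couple}) is crude too, but anything of smaller order than $n^{-1/6}$ is enough. It allows us to replace $T_n$ by an integral of $Z^v$ against a nonrandom weight.

\begin{lemma}
\label{lem:reduce}
Let $w_n=S_nf_n$ and
$$
U_n=\int_IZ^v(n^{1/3}x)\,w_n(x)\,dx,\qquad V_n=\int_I(\FF_n-\hat F_n)\,dF_n .
$$
Then $E|T_n-n^{-2/3}U_n|+E|V_n-n^{-2/3}U_n|\le Cn^{-11/12}\log n=o(n^{-5/6})$.
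\end{lemma}

\section{Appendix}
\label{sec:appendix}
We use the following standard facts on Poisson integrals; see {\sc Ikeda and Watanabe (1981)}, Chapter II. Let $\phi$ be bounded and predictable, and let all integrals be over $[0,x]\times[0,1]$. Then, as a process in $x$, $\int\phi\,d(\Pi-\nu)$ is a martingale with second moment $E\int\phi^2\,d\nu$, and
\begin{equation}
\label{eq:expmart}
\exp\Bigl\{\int\phi\,d(\Pi-\nu)-\int(e^\phi-1-\phi)\,d\nu\Bigr\}
\end{equation}
is a nonnegative supermartingale starting at $1$. The latter therefore exceeds a level $\ell$ with probability at most $1/\ell$.

We also use the invariance principle in the following form, a special case of Theorem 7.1.4 in {\sc Ethier and Kurtz (1986)}. Suppose that centered c\`adl\`ag processes with independent increments start at $0$, have jumps bounded by constants tending to $0$, and have continuous variance functions converging to $t\mapsto\tau^2t$. Then they converge in distribution to $\tau W$, uniformly on compact intervals.

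\bigskip\noindent
{\bf Proof of Lemma \ref{lem:local}.}
(i) If $R(t)>\lambda$, there are an integer $j\ge1$ and a point $s$ in $[p,q]=J\cap[t-j,t+j]$ with $|M(s)-M(t)|>\lambda+\kappa(j-1)^2$. Then $|M-M(p)|$ exceeds half this amount at $s$ or at $t$. Hence, by (\ref{eq:max}),
$$
P(R(t)>\lambda)\le\sum_{j\ge1}2e^{2Bj-\kappa(j-1)^2/2-\lambda/2}=Ce^{-\lambda/2}.
$$
By the definition of $R(t)$, the convex function $s\mapsto Q(s)-\kappa(s-t)^2+M(t)-R(t)$ lies below $Y(s)$, at a distance of at most $2R(t)+2\kappa(s-t)^2$. This bounds $Z(s)$. Restricting the interval can only raise the GCM, so $0\le Z_r\le Z$. For the moments, take $t=s$.

(ii) Let $r>0$, and suppose that $R(t)\le\kappa r^2/4$ for each of the two points $t=s\pm r/2$ that belongs to $J$. We claim that $Z(s)=Z_r(s)$. Consider a chord over $[p,q]\ni s$ with $q>s+r$, and take $t=s+r/2$. With $Q'$ the right derivative, we have for all $y\in J$
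$$
Y(y)\ge Y(t)+Q'(t)(y-t)+\kappa(y-t)^2-R(t).
$$
Both $p$ and $q$ are at distance at least $r/2$ from $t$. So both ends of the chord lie on or above the line through $(t,Y(t))$ with slope $Q'(t)$, and the height of the chord at $t$ is at least $Y(t)$. Replacing $q$ by $t$ therefore does not raise the chord at $s$. In the same way, an endpoint $p<s-r$ can then be replaced by $s-r/2$. Thus only chords within $[s-r,s+r]$ matter, which proves the claim. By (i),
$$
\|Z(s)-Z_r(s)\|_2\le\|Z(s)\|_4\,P\bigl(Z(s)\ne Z_r(s)\bigr)^{1/4}\le Ce^{-cr^2}.
$$

(iii) For $r=|s-t|/2$, the variables $Z_r(s)$ and $Z_r(t)$ are functions of increments over nonoverlapping intervals, so their covariance is zero. Now use (i), (ii) and the Cauchy--Schwarz inequality.
\eop

\noindent
{\bf Proof of Lemma \ref{lem:couple}.}
By (C1), $Q(s)-2\kappa s^2$ is convex. The martingale $M^g$ is, up to the change of time scale, the integral of $\phi_g=n^{-1/3}1\{z\le g\}/g$ with respect to $\Pi-\nu$. For $[p,q]\subset J$, let $L=(n^{-1/3}p,n^{-1/3}q]$. Since $|\phi_g|\le1/\eta$,
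$$
\int_{L\times[0,1]}(e^{\pm\phi_g}-1\mp\phi_g)\,d\nu\le C\int_{L\times[0,1]}\phi_g^2\,d\nu
=Cn^{1/3}\int_L\frac{h_n}{g}\,dx\le B(q-p).
$$
So (\ref{eq:max}) follows from (\ref{eq:expmart}) with $\phi=\pm\phi_g1_L$.

To compare the two processes, note that
$$
\int_0^1\Bigl(\frac{1\{z\le u\}}u-\frac{1\{z\le v\}}v\Bigr)^2dz=\Bigl|\frac1u-\frac1v\Bigr|
\le\frac{|\SF_n(x-)-S_n(x)|}{\eta^2}.
$$
The right side has expectation at most $Cn^{-1/2}$. Let $[p,q]=J\cap[s-r,s+r]$. The difference $N=Y^u-Y^v=M^u-M^v$ is a martingale, so the contraction property and Doob's inequality give
$$
\|Z_r^u(s)-Z_r^v(s)\|_2\le2\Bigl\|\sup_{[p,q]}|N-N(p)|\Bigr\|_2
\le4\Bigl\{n^{1/3}\int_LE\Bigl|\frac1u-\frac1v\Bigr|\,h_n\,dx\Bigr\}^{1/2}\le Cr^{1/2}n^{-1/4}.
$$
Taking $r=\log n$ and using Lemma \ref{lem:local}(ii), we get (\ref{eq:couple}).

On $\Omega_n$, when $n\SF_n$ moves from $k$ to $k-1\ge\eta n$, the processes $\Lambda^u$ and $\HH_n$ jump by $1/k$ and by $-\log(1-1/k)\in[1/k,1/(k-1)]$, respectively. There are at most $n$ jumps. Hence, on $\Omega_n$,
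\begin{equation}
\label{eq:NA}
\|\HH_n-\Lambda^u\|\le C/n,\qquad\text{and so}\qquad
\bigl\|\HH_n-\hat H_n-n^{-2/3}Z^u(n^{1/3}\,\cdot\,)\bigr\|\le C/n .
\end{equation}
Choose $O(n^{1/3})$ points $t\in J$ such that every point of $J$ is within distance $1$ of one of them, and let $\bar R_n=1+\max_tR^u(t)$. The tail bound for $\bar R_n$ and the first part of (\ref{eq:unif}) follow from Lemma \ref{lem:local}(i) and (\ref{eq:NA}). The second part follows from (\ref{eq:NA}) and the inequality
$$
|M^u(s')-M^u(s)|\le2R^u(t)+\kappa+\kappa(1+|s'-s|)^2,
$$
which holds whenever $|s-t|\le1$.
\eop

\noindent
{\bf Proof of Lemma \ref{lem:reduce}.}
We have $|T_n|,|V_n|\le1$, and $\|U_n\|_2\le C$ by Lemma \ref{lem:local}(i). So the contribution of $\Omega_n^c$ is exponentially small, and we work on $\Omega_n$. Put
$$
D=\FF_n-\hat F_n,\qquad G=\HH_n-\hat H_n,\qquad\e=\|\HH_n-H_n\|.
$$
Then $0<\e\le\log(1/\eta)$. Since $H_n$ is convex on $I$, contraction gives $\|\hat H_n-H_n\|\le\e$. The mean value theorem, applied to $D=e^{-\hat H_n}-e^{-\HH_n}$, now yields
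\begin{equation}
\label{eq:DG}
0\le D\le G,\qquad|D-S_nG|\le\e G .
\end{equation}

Almost surely no observation equals $a_0$ or $a$. Then $\hat H_n$ is continuous, nondecreasing and piecewise linear, and $D(a_0)=D(a)=0$. The jumps of $D$ have size $1/n$, so integration by parts gives
$$
0=D(a)^2-D(a_0)^2=2\int_ID(x-)\,dD(x)+\frac{\FF_n(a)-\FF_n(a_0)}n .
$$
In other words,
\begin{equation}
\label{eq:parts}
T_n=\int_ID\,d\hat F_n-\frac{\FF_n(a)-\FF_n(a_0)}{2n}.
\end{equation}

The density $\hat h_ne^{-\hat H_n}$ of $\hat F_n$ differs from $f_n$ by at most $|\hat h_n-h_n|+A\e$. Let $\delta=\sqrt\e$. For $a_0+\delta\le x<a$, convexity gives
$$
\hat h_n(x)\ge\frac{\hat H_n(x)-\hat H_n(x-\delta)}{\delta}\ge h_n(x-\delta)-2\delta .
$$
The outer inequality also holds for $a_0\le x<a_0+\delta$, if for the moment we read $h_n$ as $0$ to the left of $a_0$. Since $\int_I\{h_n(x)-h_n(x-\delta)\}\,dx\le A\delta$ and this integrand is nonnegative, we obtain
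$$
\int_I|\hat h_n-h_n|=\int_I(\hat h_n-h_n)+2\int_I(h_n-\hat h_n)^+\le2\e+2(A+2a)\delta\le C\sqrt\e .
$$
Together with (\ref{eq:DG}) and (\ref{eq:parts}), this shows that
\begin{equation}
\label{eq:path}
|T_n-V_n|+\Bigl|V_n-\int_IG\,w_n\,dx\Bigr|\le C\|G\|\sqrt\e+1/n .
\end{equation}

The martingale $\Lambda^u-H_n$ has second moment at most $A/(\eta n)$ at $a$. By Doob's inequality and (\ref{eq:NA}), $E\e1_{\Omega_n}\le Cn^{-1/2}$. By Lemma \ref{lem:couple}, $\|G\|\le Cn^{-2/3}\bar R_n$ and $\|\bar R_n\|_2\le C\log n$. So, by Cauchy--Schwarz, the expectation of (\ref{eq:path}) over $\Omega_n$ is at most $Cn^{-11/12}\log n$. By (\ref{eq:NA}) and (\ref{eq:couple}), the same bound holds for the expectation over $\Omega_n$ of $|\int_IGw_n\,dx-n^{-2/3}U_n|$.
\eop

\noindent
{\bf Proof of Theorem \ref{th:array}.}
The integral in the last assertion is $EV_n$. By Lemma \ref{lem:reduce}, it therefore suffices to prove that $EU_n\to\mu_{F_0}$ and $n^{1/6}(U_n-EU_n)\dto N(0,\sigma_{F_0}^2)$. We drop the superscript $v$.

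\smallskip
\emph{The local limit.} Fix an interior point $x$ of $I$ at which (C2) holds. Put $s_n=n^{1/3}x$, $\tau^2=h_0(x)/S_0(x)>0$ and $\gamma=h_0'(x)/2\ge2\kappa$. By monotonicity, the last convergence in (C2) is locally uniform in $t$. Integrating it gives $Q(s_n+t)-Q(s_n)-n^{1/3}h_n(x)t\to\gamma t^2$, locally uniformly. The process $M(s_n+\cdot)$ has centered independent increments and jumps of size at most $n^{-1/3}/\eta$. Its variance grows at rate $(h_n/S_n)(x+n^{-1/3}t)$, which tends to $\tau^2$ locally uniformly. By the invariance principle,
$$
Y(s_n+t)-Y(s_n)-n^{1/3}h_n(x)t\ \dto\ \tau W(t)+\gamma t^2,
$$
uniformly on compact intervals. By contraction, for fixed $r$ and $t$, the pair $(Z_r(s_n),Z_r(s_n+t))$ converges in distribution to the corresponding pair for the limit process. The limit process satisfies (\ref{eq:max}) with $B=\tau^2/2$, so Lemma \ref{lem:local}(ii) allows us to let $r\to\infty$ on both sides.

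Put $\beta=(\tau/\gamma)^{2/3}$ and $\alpha=\gamma\beta^2$. The process $\tau W(\beta t)+\gamma(\beta t)^2$ has the same law as $\alpha\{W(t)+t^2\}$, and we conclude that
\begin{equation}
\label{eq:locallimit}
\bigl(Z(s_n),Z(s_n+t)\bigr)\dto\alpha\bigl(\zeta(0),\zeta(t/\beta)\bigr).
\end{equation}
By Lemma \ref{lem:local}(i), the means and covariances converge as well. Regarding $\alpha$ and $\beta$ as functions of $x$, and writing $w_0=S_0f_0$, we find by substitution that $\alpha w_0=\rho^{1/3}f_0$ and $\beta f_0=\rho^{2/3}$.

\smallskip
\emph{Mean and variance.} Since $0\le w_n\le A$, bounded convergence gives $EU_n\to E\zeta(0)\int_I\alpha w_0\,dx=\mu_{F_0}$. Next,
$$
n^{1/3}\var U_n=\int_I\int_{J-n^{1/3}x}\cov\bigl(Z(n^{1/3}x),Z(n^{1/3}x+t)\bigr)\,w_n(x)\,w_n(x+n^{-1/3}t)\,dt\,dx .
$$
By Lemma \ref{lem:local}(iii), the integrand is dominated by $Ce^{-ct^2}$. By (\ref{eq:locallimit}), and because $\zeta(-\,\cdot)$ has the same law as $\zeta$,
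$$
n^{1/3}\var U_n\to\int_\R\cov(\zeta(0),\zeta(t))\,dt\int_I\alpha^2\beta w_0^2\,dx=\sigma_{F_0}^2 .
$$

\smallskip
\emph{Normality.} We have
$$
n^{1/6}(U_n-EU_n)=n^{-1/6}\int_J\{Z(s)-EZ(s)\}\,w_n(n^{-1/3}s)\,ds .
$$
Let $r=\log n$. Cut $J$ alternately into big blocks of length $r^2$ and small blocks of length $2r$, the last block possibly being incomplete. The small blocks have total length $O(n^{1/3}/r)$, so by Lemma \ref{lem:local}(iii) their joint contribution has variance $O(1/r)$. On the big blocks $J_k$, replace $Z$ by $Z_r$. By Lemma \ref{lem:local}(ii), the error in $L_2$ is $O(n^{1/6}e^{-cr^2})$. So, up to a term tending to zero in $L_2$, $n^{1/6}(U_n-EU_n)$ is the sum of the variables
$$
\xi_k=n^{-1/6}\int_{J_k}\{Z_r(s)-EZ_r(s)\}\,w_n(n^{-1/3}s)\,ds .
$$
These depend on increments of $Y$ over nonoverlapping intervals, so they are independent. The variance of their sum tends to $\sigma_{F_0}^2$. By Minkowski's inequality and Lemma \ref{lem:local}(i), $\sum_kE|\xi_k|^3\le Cn^{1/3}(n^{-1/6}r^2)^3\to0$. Lyapunov's theorem completes the proof.
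\eop

\noindent
{\bf Proof of Theorem \ref{th:boot}.}
We show that $\tilde h_n$ almost surely satisfies (C1) and (C2). The result then follows by fixing the data and applying Theorem \ref{th:array} with $F_n=\tilde F_n$. Put $\delta_n=n^{-1/3}\sqrt{\log n}$, so that $\delta_n=o(b_n)$. All inequalities below hold almost surely for all large $n$.

\smallskip
\emph{The isotonic estimate away from the endpoints.} Apply Lemma \ref{lem:couple} with $F_n=F_0$. The probabilities $P(\Omega_n^c)$ and $P(\bar R_n>4\log n)$ are summable. By (\ref{eq:unif}) and the Borel--Cantelli lemma, $\Omega_n$ occurs and
$$
\|\HH_n-\hat H_n\|\le C\delta_n^2,\qquad
\sup_{|y-x|\le\delta_n}|(\HH_n-H_0)(y)-(\HH_n-H_0)(x)|\le C\delta_n^2 .
$$
(These events involve only the sample, so their probabilities do not depend on how it is constructed.) Without the penalty, the diagram (\ref{eq:diagram}) has GCM $\hat H_n$, so $\|\hat H_n^{[p]}-\hat H_n\|\le2n^{-2/3}$. Hence the difference quotients of $\hat H_n^{[p]}$ and $H_0$ over any interval of length $\delta_n$ in $I$ differ by at most $C\delta_n$. By convexity, $\hat h_n^{[p]}(x)$ lies between the quotients of $\hat H_n^{[p]}$ over $[x-\delta_n,x]$ and $[x,x+\delta_n]$. As $h_0$ is Lipschitz,
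\begin{equation}
\label{eq:rate}
|\hat h_n^{[p]}(x)-h_0(x)|\le C\delta_n,\qquad x\in[\delta_n,a-\delta_n].
\end{equation}

\smallskip
\emph{The upper bounds in} (C1). Cut $[0,a]$ into $\lceil n^{3/4}\rceil$ equal cells. The number of observations in a cell is binomial with mean $O(n^{1/4})$. By Chernoff's bound, it exceeds $Cn^{1/4}$ with probability at most $\exp(-cn^{1/4})$. So eventually no cell contains more than $Cn^{1/4}$ observations. On $\Omega_n$ the jumps of $\HH_n$ are at most $C/n$, and hence, for all $x\in[0,a]$,
$$
\HH_n(a-)-\HH_n(x-)\le C(a-x+n^{-3/4})\le C(a-x)+2n^{-2/3}.
$$
Thus every chord of the diagram (\ref{eq:diagram}) that ends at its last point has slope at most $C$. The largest value of $\hat h_n^{[p]}$ is one of these slopes. The smallest value is nonnegative, because $(0,0)$ is a lowest point of the diagram. So the extended function $\hat h_n^{[p]}$ is nondecreasing on $\R$ with values in $[0,C]$. It follows that $0\le\tilde h_n\le C$ and $\tilde H_n(a)\le Ca$.

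\smallskip
\emph{The lower bound in} (C1). For every $x\in[0,a]$, the set $[x-b_n/2,x+b_n/2]\cap[\delta_n,a-\delta_n]$ contains an interval $[y_1,y_2]$ of length $b_n/4$. Since $d\hat h_n^{[p]}$ is a positive measure, (\ref{eq:rate}) gives
\begin{align*}
\tilde h_n'(x)=\int K_{b_n}(x-y)\,d\hat h_n^{[p]}(y)
&\ge\frac{K(1/2)}{b_n}\bigl\{\hat h_n^{[p]}(y_2)-\hat h_n^{[p]}(y_1)\bigr\}\\
&\ge K(1/2)\Bigl\{\tfrac14\inf_Ih_0'-C\delta_n/b_n\Bigr\}\ge c .
\end{align*}

\smallskip
\emph{Condition} (C2). On any fixed compact subinterval of $(0,a)$, (\ref{eq:rate}) gives
$$
|\tilde h_n-K_{b_n}*h_0|\le C\delta_n,\qquad
|\tilde h_n'-K_{b_n}*h_0'|=\bigl|(K_{b_n})'*(\hat h_n^{[p]}-h_0)\bigr|\le C\delta_n/b_n,
$$
where $*$ denotes convolution. Since $h_0'$ is continuous, $\tilde h_n\to h_0$ and $\tilde h_n'\to h_0'$ locally uniformly on $(0,a)$. This gives the last two requirements of (C2). The first follows by bounded convergence.
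\eop

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}
\noindent\hspace*{-1.5em}{\sc Br\'emaud, P. and Massouli\'e, L.} (1996). Stability of nonlinear Hawkes processes. {\it Ann. Probab.} {\bf 24}, 1563--1588.

{\sc Calka, P., Schreiber, T. and Yukich, J.E.} (2013). Brownian limits, local limits and variance asymptotics for convex hulls in the ball. {\it Ann. Probab.} {\bf 41}, 50--108.

{\sc Durot, C. and Lopuha\"a, H.P.} (2014). A Kiefer--Wolfowitz type of result in a general setting, with an application to smooth monotone estimation. {\it Electron. J. Stat.} {\bf 8}. arXiv:1308.0417.

{\sc Durot, C. and Tocquet, A.-S.} (2003). On the distance between the empirical process and its concave majorant in a monotone regression framework. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 39}, 217--240.

{\sc Ethier, S.N. and Kurtz, T.G.} (1986). {\it Markov Processes: Characterization and Convergence}. Wiley, New York.

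{\sc Groeneboom, P.} (1988). Limit theorems for convex hulls. {\it Probab. Theory Related Fields} {\bf 79}, 327--368.

{\sc Groeneboom, P.} (1989). Brownian motion with a parabolic drift and Airy functions. {\it Probab. Theory Related Fields} {\bf 81}, 79--109.

{\sc Groeneboom, P. and Jongbloed, G.} (2011a). Isotonic $L_2$-projection test for local monotonicity of a hazard. arXiv:1101.3306.

{\sc Groeneboom, P. and Jongbloed, G.} (2011b). Smooth and non-smooth estimates of a monotone hazard. arXiv:1102.3999.

{\sc Groeneboom, P. and Jongbloed, G.} (2013). Testing monotonicity of a hazard: asymptotic distribution theory. {\it Bernoulli} {\bf 19}, 1965--1999. arXiv:1101.3333.

{\sc Hall, P. and Van Keilegom, I.} (2005). Testing for monotone increasing hazard rate. {\it Ann. Statist.} {\bf 33}, 1109--1137.

{\sc Ikeda, N. and Watanabe, S.} (1981). {\it Stochastic Differential Equations and Diffusion Processes}. North-Holland, Amsterdam.

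{\sc Kulikov, V.N. and Lopuha\"a, H.P.} (2008). Distribution of global measures of deviation between the empirical distribution function and its concave majorant. {\it J. Theoret. Probab.} {\bf 21}, 356--377.

{\sc Lewis, P.A.W. and Shedler, G.S.} (1979). Simulation of nonhomogeneous Poisson processes by thinning. {\it Naval Res. Logist. Quart.} {\bf 26}, 403--413.

{\sc Lopuha\"a, H.P. and Musta, E.} (2018). The distance between a naive cumulative estimator and its least concave majorant. {\it Statist. Probab. Lett.} {\bf 139}. arXiv:1706.05173.
\par\endgroup

\end{document}
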